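# A square-root law for the number of controlled nodes needed to prevent synchronization of Kuramoto oscillators with higher-order interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excessive synchronization can be harmful, and pinning control aims to suppress it by acting on few nodes. How few has so far been studied through simulations of particular feedback laws. We determine the minimum over all controls for $N$ all-to-all Kuramoto oscillators with two- and three-body interactions, uniformly random initial phases, and a bounded, symmetric, unimodal frequency density of compact support. Above the critical pairwise coupling, $\mu\sqrt N$ controlled nodes can keep the order parameter small with probability tending to $1-\exp(-K_1\mu^2/2\lambda)$. Here $K_1$ is the pairwise coupling and $\lambda$ is the linear growth rate at incoherence. We prove this law for any three-body coupling on time horizons between $\lambda^{-1}\log N$ and $N^{1/7}$, and extend it to a class of dense heterogeneous random hypergraphs. In the all-to-all case we also prove it on the infinite horizon, when $K_1$ is large compared with the three-body coupling and with the frequency spread divided by the squared tolerance. For arbitrary nonzero couplings, $O(\sqrt{N\log N})$ nodes with bounded inputs suffice for all time.

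## I. Introduction

Populations of interacting oscillators tend to adopt a common rhythm, and the Kuramoto model [1] is the standard description of this tendency. In the brain, too much synchrony is associated with epilepsy and Parkinson's disease. Since stimulation is invasive, one would like to avoid synchrony by acting on as few units as possible.

Hamiltonian control provides explicit desynchronizing feedbacks [2,3]. Moriamé, Lucas and Carletti [4] extended it to higher-order interactions and asked how many nodes of an all-to-all hypergraph must be controlled. Their simulations cover two tasks. To *break* an almost synchronized state, their feedback needs about $3N/5$ nodes. To *prevent* synchronization from random phases, they act on every node.

The number and position of the controllers have also been explored numerically in [5–7]. Other works stabilize incoherence by stimulating the population as a whole, and observe that the required signal becomes small in large systems [8,9]. Stabilization results for inputs acting on all oscillators are given in [10], and sparse declustering of opinion models is studied in [11]. We know of no result that determines the number of nodes needed for prevention.

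Here we show that this number is of order $\sqrt N$, and we find its limit law. The lower bound holds for every control, whatever its amplitude and whatever information it uses. An explicit feedback attains the bound on polynomial horizons, for every supercritical pairwise coupling. When the pairwise coupling is strong and dominant, the same law decides between two permanent outcomes: either the order parameter can be kept small forever, or every control ends in synchronization. For the remaining supercritical couplings, we determine the infinite-horizon number up to a factor $\sqrt{\log N}$.

The proofs use several known ideas. These are the Volterra equation for perturbations of incoherence [12], the bootstrap from linear to nonlinear instability [13], the majority clusters of Ha and Ryoo [14], Ważewski's topological method [15], and the entrainment of many oscillators by one signal [16].

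Section II defines the model, and Sec. III constructs the control. The results are stated in Sec. IV and discussed in Sec. V. The appendices contain the proofs.

## II. The controlled higher-order Kuramoto model

We add inputs $h_i$ to Eq. (1) of [4]:

$$
\dot\theta_i=\omega_i+\frac{K_1}{N}\sum_jA_{ij}\sin(\theta_j-\theta_i)+\frac{K_2}{N^2}\sum_{j,k}B_{ijk}\big[\sin(\theta_j+\theta_k-2\theta_i)+\sin(2\theta_j-\theta_k-\theta_i)\big]+h_i(t). \tag{1}
$$

Nodes $1,\dots,M$ are *pinned*. The others are *free* and have $h_i=0$. A *control* is any choice of locally integrable functions $h_1,\dots,h_M$, and it may depend on all the data.

Except in Sec. IV D, the hypergraph is all-to-all: $A_{ij}$ and $B_{ijk}$ equal $1$ for distinct indices and $0$ otherwise. With $\iota=\sqrt{-1}$, put

$$z_j=e^{\iota\theta_j},\qquad Z=\frac1N\sum_jz_j,\qquad Z_2=\frac1N\sum_jz_j^2,\qquad R=|Z|.$$

Summing over distinct indices turns (1) into

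$$
\begin{gathered}
\dot\theta_j=\omega_j+\operatorname{Im}(H_1\bar z_j+H_2\bar z_j^2)+h_j,\\
H_1=\Big(K_1-\frac{2K_2}N\Big)Z+K_2Z_2\bar Z,\qquad H_2=K_2\Big(Z^2-\frac{2Z_2}N\Big).
\end{gathered}\tag{2}
$$

The initial phases are independent and uniform. We work in a frame rotating at the mean frequency and make the following assumption.

**(H)** The frequencies are independent of each other and of the initial phases. Their density $g$ is bounded, even, nonincreasing on $[0,\infty)$ and supported in $[-W,W]$. We set $g(0)=g(0^+)$.

Let $P_N(M,T,\delta)$ be the probability that some control achieves $R(t)<\delta$ for all $0\le t\le T$. We allow $T=\infty$.

## III. Construction of the control

Define

$$K_c=\frac{2}{\pi g(0)},\qquad D(s)=1-\frac{K_1}2\int\frac{g(\omega)\,d\omega}{s-\iota\omega}.$$

For $K_1>K_c$, the function $D$ has exactly one zero $\lambda$ in $\operatorname{Re}s>0$, and this zero is real (Appendix A). Thus

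$$\int\frac{g(\omega)\,d\omega}{\lambda^2+\omega^2}=\frac{2}{K_1\lambda}. \tag{3}$$

Put $m=M/N$ and

$$Y=\frac1N\sum_{j>M}z_j,\qquad Y_2=\frac1N\sum_{j>M}z_j^2,\qquad U=Z-Y,\qquad a=\frac1N\sum_{j>M}\frac{z_j}{\lambda-\iota\omega_j}.$$

Every control satisfies $|U|\le m$. To linear order, $\dot a=\lambda a+U$. This suggests that prevention is possible exactly when $|a(0)|<m/\lambda$, and the proofs establish this criterion for the nonlinear system.

By (3) and the central limit theorem, $\sqrt N\,a(0)$ converges to a rotation-invariant complex Gaussian with second moment $2/(K_1\lambda)$. Hence, if $M/\sqrt N\to\mu<\infty$,

$$\mathbb P\big(|a(0)|<m/\lambda\big)\longrightarrow p(\mu):=1-\exp\Big(-\frac{K_1\mu^2}{2\lambda}\Big). \tag{4}$$

We set $p(\infty)=1$.

To produce a desired value of $U$, let $\zeta_i=e^{2\pi\iota i/M}$. For complex $|u|<1$, choose smooth real functions $\Theta_i(u)$ with

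$$e^{\iota\Theta_i(u)}=\frac{\zeta_i+u}{1+\bar u\zeta_i}.$$

Given $u(t)$, we prescribe

$$\theta_i(t)=\Theta_i(u(t))+(1-Nt)_+\big[\theta_i(0)-\Theta_i(u(0))\big],\qquad i\le M, \tag{5}$$

and read $h_i$ off from (1). The mean of $(\zeta+u)/(1+\bar u\zeta)$ over the unit circle is $u$. By Riemann sums, for fixed $\epsilon>0$ and $M\to\infty$,

$$U=mu+o(m)\quad\text{uniformly for }t\ge1/N,\ |u|\le1-\epsilon. \tag{6}$$

Our feedback is

$$u=-(1+\epsilon)\lambda a/m. \tag{7}$$

## IV. Results

### A. The number of controllers in the all-to-all system

**Theorem 1.** *Assume (H), $K_1>K_c$ and $K_2\ge0$. There is $\delta_0>0$ such that, if $0<\delta\le\delta_0$, $\lambda^{-1}\log N\le T\le N^{1/7}$ and $M/\sqrt N\to\mu\in[0,\infty]$, then*

$$P_N(M,T,\delta)\longrightarrow p(\mu).$$

Equivalently, let $M_*$ be the smallest number of nodes that suffices. Then $M_*^2/N$ converges in law to an exponential variable with mean $2\lambda/K_1$. For $0<\mu<\infty$, the feedback (7) attains the optimal probability as $\epsilon\to0$.

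The law does not involve $K_2$. Moreover, (3) gives $2\lambda/K_1<1$, so the mean stays bounded however strong the coupling. For the frequencies used in [4], uniform on $[0,1]$, we have $K_c=2/\pi$ and

$$p(\mu)=1-\exp\big(-\mu^2K_1\tan(1/K_1)\big).$$

### B. Prevention for all time at strong coupling

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Assume (H), and let*

$$0<\delta<0.9,\qquad 0\le K_2\le cK_1,\qquad W\le c\,\delta^2K_1,\qquad M/\sqrt N\to\mu\in[0,\infty].$$

*(a) With probability tending to $p(\mu)$, some control that vanishes after a finite time gives $R(t)<\delta$ for all $t\ge0$.*

*(b) With probability tending to $1-p(\mu)$, every control gives $R(t)\ge0.9$ for all $t\ge\lambda^{-1}\log N$.*

*In particular, $P_N(M,\infty,\delta)\to p(\mu)$.*

### C. Prevention for all time at any coupling

Cancelling the interactions does not keep $R$ small forever, because uncoupled oscillators with non-resonant frequencies eventually align. We therefore combine cancellation with a weak entrainment that makes the motion nearly periodic.

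**Theorem 3.** *Let $K_1,K_2\ge0$ be not both zero, and let $W>0$. There are $c,C>0$ such that the following holds for $N\ge C$, $M\le N$, and any frequencies in $[-W,W]$ at mutual distance at least $N^{-3}$. With probability at least $1-CN^{10}e^{-cM^2/N}$ over the initial phases, there is a control with $|h_i|\le C$ such that:*

- *$R(t)\le M/N$ for $t\ge0$, and $R(t)\le N^{-5}$ for $t\ge1$;*
- *each free oscillator has a mean frequency within $N^{-8}$ of its natural frequency.*

Under (H), the separation condition holds with probability $1-O(1/N)$. Thus a large multiple of $\sqrt{N\log N}$ nodes suffices for all time, and no two free oscillators lock in frequency.

### D. Heterogeneous random hypergraphs

Fix $w_0>0$ and deterministic weights $w_i\in[w_0,1]$ with $N^{-1}\sum_iw_i^2=\langle w^2\rangle+O(N^{-1/2})$, where $\langle w^2\rangle$ is a constant. Include each edge with probability $w_iw_j$ and each triangle with probability $w_iw_jw_k$, independently of each other and of the other data. Measure synchronization by $R=|N^{-1}\sum_jw_jz_j|$. Define $\lambda$ with $K_1\langle w^2\rangle$ in place of $K_1$ in $D$.

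**Theorem 4.** *Assume (H), $K_1\langle w^2\rangle>K_c$ and $K_2\ge0$. Let the pinned set be deterministic, with $N^{-1/2}\sum_{i\ \mathrm{pinned}}w_i\to\mu<\infty$. For all sufficiently small $\delta>0$ and $\lambda^{-1}\log N\le T\le N^{1/7}$, the probability that some control keeps $R<\delta$ on $[0,T]$ tends to $1-\exp(-K_1\mu^2/2\lambda)$.*

Only the total weight of the pinned nodes matters. Among placements chosen from the weights, the nodes of largest expected degree are therefore asymptotically optimal. This agrees with the advantage of hubs observed numerically in [7].

## V. Discussion and conclusions

Random phases excite the unstable mode at size $N^{-1/2}$, and $M$ pinned nodes act on it with strength at most $M/N$. The balance of these two quantities fixes the number of nodes needed for prevention. It does not conflict with the proportion $3/5$ of [4], which concerns initially synchronized phases.

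Our controls use the phases and frequencies of all nodes, whereas the feedback of [4] observes only the pinned ones. The control in Theorem 2(a) comes from a topological argument, and we do not claim that it is robust to noise. Outside the regime of Theorem 2, we have not removed the factor $\sqrt{\log N}$ between the two infinite-horizon bounds. Sparse hypergraphs also remain open.

## Appendix A: The dispersion relation

Let $\hat g(t)=\int e^{\iota\omega t}g(\omega)\,d\omega$, and let $*$ denote convolution on $[0,\infty)$. The equation $Z=F+\frac{K_1}2\hat g*Z$ has the solution $Z=F+r*F$. The kernel $r$ has Laplace transform $1/D-1$. Since $|\hat g|\le1$, it satisfies $|r(t)|\le\frac{K_1}2e^{K_1t/2}$.

**Lemma 1.** *Assume (H) and $K_1>K_c$. Then $D$ has exactly one zero $\lambda$ in $\operatorname{Re}s>0$, and it is real and simple. Moreover,*

$$r(t)=be^{\lambda t}+r_0(t),\qquad b=1/D'(\lambda)>0,\qquad r_0\in L^2(0,\infty).$$

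*Proof.* Write $g$ as a mixture, with law $\nu(d\ell)$, of the uniform densities on $[-\ell,\ell]$. For $x>0$, the function $G(s)=\int g(\omega)(s-\iota\omega)^{-1}d\omega$ satisfies

$$G(x)=\int\frac{\arctan(\ell/x)}{\ell}\,\nu(d\ell),\qquad \operatorname{Im}G(x+\iota y)=-\int\frac1{4\ell}\log\frac{x^2+(y+\ell)^2}{x^2+(y-\ell)^2}\,\nu(d\ell).$$

On the real axis, $G$ has negative derivative and decreases from $\pi g(0)$ to $0$. This gives the simple zero $\lambda$.

The second formula bounds $|\operatorname{Im}D|$ from below on bounded subsets of the half-plane where $|y|\ge y_0>0$. As $s\to0$, the Poisson integral $\operatorname{Re}G(s)$ tends to $\pi g(0)$, so $|D|$ is also bounded below near $0$. Finally, $G(s)=O(1/|s|)$ at infinity.

Hence $1/D-1-b/(s-\lambda)$ is holomorphic and $O(1/(1+|s|))$ in $\operatorname{Re}s>0$. By the Paley–Wiener theorem, it is the Laplace transform of an $L^2$ function. ∎

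## Appendix B: Proof of Theorem 1

Adding pinned nodes can only help, so we may assume $\mu<\infty$. In Appendices B, C and E we rescale time so that $K_1=1$. The horizon in Theorem 1 is then $O(N^{1/7})$.

In this appendix, constants $C$ depend only on upper bounds for $K_2$, $\lambda^{\pm1}$, $b^{\pm1}$ and $\Lambda=\int_0^\infty|r_0(t)|e^{-2\lambda t}dt$. The symbols $O$ and $o$ may depend on all fixed parameters. All estimates are uniform in the control, and $N$ is large.

Put $\beta=N^{-1/2}\log N$, so that $m=o(\beta)$. Hoeffding's inequality and a grid of mesh $1/N$ show that, with probability tending to one,

$$\Big|\frac1N\sum_{j>M}e^{\iota\omega_j\sigma}z_j(0)^l-\hat g(\sigma)\mathbf 1_{l=0}\Big|\le\beta\qquad(|\sigma|\le N,\ l\in\mathbb Z,\ |l|\le\log N). \tag{8}$$

We work on this event and set $J(t)=\int_0^t(R+1/N)\,ds$.

### 1. Reduction to the unstable mode

**Lemma 2.** *For $t\le N/8$ there is a continuous function $E$ with $|E|\le CJ(\beta+J)$ such that the solution of*

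$$\dot{\tilde a}=\lambda\tilde a+U+E,\qquad\tilde a(0)=a(0), \tag{9}$$

*satisfies*

$$Z=b\tilde a+E+r_0*E+O\big(\beta\sqrt{1+t}\big), \tag{10}$$

$$a=\tilde a+O\big(J(\beta+J)+1/N\big). \tag{11}$$

*Proof.* By (2), $|H_1|+|H_2|\le C\dot J$. Thus every free node satisfies

$$|\theta_j(t)-\theta_j(0)-\omega_jt|\le CJ(t). \tag{12}$$

For $t'\ge t$, let $Y(t,t')=N^{-1}\sum_{j>M}z_j(t)e^{\iota\omega_j(t'-t)}$, and let $Y^0(t')=Y(0,t')$. Then

$$\partial_tY(t,t')=\frac1{2N}\sum_{j>M}e^{\iota\omega_j(t'-t)}\big(H_1-\bar H_1z_j^2+H_2\bar z_j-\bar H_2z_j^3\big).$$

Let $t'\le N/4$. By (8) and (12), the averages involving $z_j^2$, $\bar z_j$ and $z_j^3$ have modulus at most $C(\beta+J)$. The same holds for $Z_2$, so $|H_1-Z|\le CR(\beta+J)$. Integration gives

$$Y(t,t')=Y^0(t')+\frac12\int_0^t\hat g(t'-s)Z(s)\,ds+E(t,t'),\qquad|E(t,t')|\le CJ(t)\big(\beta+J(t)\big). \tag{13}$$

For $t'>N/4$, define $E(t,t')$ by the same identity. There we only need $|E(t,t')|\le2+t$.

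Put $E(t)=E(t,t)$ and $F=Y^0+U+E$. Then $Z=F+\frac12\hat g*Z$, so $Z=F+r*F$. Since $a(0)=\int_0^\infty e^{-\lambda s}Y^0(s)\,ds$, Eq. (9) gives

$$\tilde a(t)=\int_0^te^{\lambda(t-s)}F(s)\,ds+\int_t^\infty e^{\lambda(t-s)}Y^0(s)\,ds. \tag{14}$$

The last integral is $O(\beta)$. Also $Y^0+U=O(\beta)$, and Cauchy–Schwarz gives $r_0*(Y^0+U)=O(\beta\sqrt t)$. This proves (10).

Next, $F=Z-\frac12\hat g*Z$ and $D(\lambda)=0$ imply

$$\int_0^te^{-\lambda s}F(s)\,ds=\frac12\int_t^\infty e^{-\lambda t'}\int_0^t\hat g(t'-s)Z(s)\,ds\,dt'.$$

We also have $a(t)=\int_t^\infty e^{\lambda(t-t')}Y(t,t')\,dt'$. Comparing (13) with (14) yields

$$a(t)-\tilde a(t)=\int_t^\infty e^{\lambda(t-t')}E(t,t')\,dt',$$

which proves (11). ∎

### 2. Escape from incoherence

For a control on $[0,\infty)$, put

$$a_*=a(0)+\int_0^\infty e^{-\lambda s}U(s)\,ds,\qquad x(t)=|a_*|e^{\lambda t}.$$

**Lemma 3.** *There is $\delta_1\in(0,1)$, with the same dependence as $C$, such that the following holds. If $|a_*|\ge N^{-2/3}$, then as long as $x(t)\le\delta_1$,*

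$$|Z(t)-ba_*e^{\lambda t}|\le\tfrac b2x(t)+N^{-2/5},\qquad J(t)\le Cx(t)+o(1). \tag{15}$$

*Proof.* The times concerned are at most $\frac2{3\lambda}\log N$. The first inequality holds strictly at $t=0$, since $Z(0)$ and $a_*$ are $O(\beta)$. Suppose it holds on $[0,t]$. On that interval,

$$J\le Cx+O(N^{-2/5}\log N),\qquad|E|\le Cx^2+O(N^{-4/5}\log^2N).$$

The last remainder is $o(|a_*|)$. Hence (9) gives

$$|\tilde a(t)-a_*e^{\lambda t}|\le m/\lambda+Cx^2+o(x).$$

Furthermore, $|E|+|r_0*E|\le C(1+\Lambda)x^2+o(N^{-2/5})$. By (10),

$$|Z-ba_*e^{\lambda t}|\le Cx^2+o(x)+o(N^{-2/5}).$$

If $C\delta_1\le b/4$, this strictly improves the assumed bound. Continuity completes the proof. ∎

Suppose that

$$|a(0)|\ge m/\lambda+N^{-2/3}. \tag{16}$$

Then every control has $|a_*|\ge N^{-2/3}$. At the time $t_*\le\frac2{3\lambda}\log N$ when $x=\delta_1$, we obtain $R\ge\delta_0:=b\delta_1/3$. The probability of (16) tends to $1-p(\mu)$, so $\limsup P_N\le p(\mu)$.

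### 3. Success of the feedback

Let $\mu>0$ and $0<\epsilon<1/3$, and suppose that

$$|a(0)|\le(1-3\epsilon)m/\lambda. \tag{17}$$

Apply (5) and (7). While $|u|<1$, the free phases solve a locally Lipschitz differential equation. Initially $|u|\le1-2\epsilon$.

Assume that $|u|\le1-\epsilon$ and $R\le N^{-3/7}\log^2N$ on $[0,t]$, where $t\le T$. Then $J=O(N^{-2/7}\log^2N)$. Consequently $E$ and $a-\tilde a$ are $O(N^{-4/7}\log^4N)=o(m)$. By (6) and (9),

$$\dot{\tilde a}=-\epsilon\lambda\tilde a+o(m)+O(m)\mathbf 1_{t\le1/N}.$$

Thus $|\tilde a|\le|a(0)|+o(m)$ and $|u|\le1-2\epsilon+o(1)$. Equation (10) then gives $R=O(\beta\sqrt{1+T})=O(N^{-3/7}\log N)$.

Both assumptions are strictly improved, so they hold up to time $T$. Hence $\liminf P_N\ge p((1-3\epsilon)\mu)$. Letting $\epsilon\to0$ proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

Again $K_1=1$ and $\mu<\infty$, and we work on the event (8). Take $c\le0.1$. Then $K_c\le4W/\pi<1$.

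Since $D(0.4)<0<D(0.5)$, we have $\lambda\in[0.4,0.5]$. The formula

$$D'(\lambda)=\frac12\int g(\omega)\frac{\lambda^2-\omega^2}{(\lambda^2+\omega^2)^2}\,d\omega$$

gives $b\in[1/4,1]$. The bound $|r(t)|\le\frac12e^{t/2}$ gives $\Lambda\le5$. The constants $C$ and $\delta_1$ in Lemma 3 are therefore absolute.

### 1. A trapping region

For large $N$ and any control, the free nodes satisfy $\dot\theta_j=v(\theta_j)+\nu_j(t)$ with $|\nu_j|\le2W$, where

$$v(\theta)=\operatorname{Im}\big(Qe^{-\iota\theta}+K_2Y^2e^{-2\iota\theta}\big),\qquad Q=Y+K_2Y_2\bar Y.$$

Write $\|f\|^2=N^{-1}\sum_{j>M}f(\theta_j)^2$. The function $V=\frac12|Y|^2+\frac{K_2}2\operatorname{Re}(Y^2\bar Y_2)$ satisfies $N\partial_jV=v(\theta_j)$. Hence

$$\dot V\ge\|v\|^2-2W\|v\|,\qquad\big|2V-|Y|^2\big|\le K_2|Y|^2. \tag{18}$$

Let $\gamma\in(0,1]$. Call a state *$\gamma$-trapped* if, for some $\rho\in[\gamma/2,1]$, there is a set $S$ of free nodes such that:

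- $S$ lies in an open arc of length $\sqrt\rho/5$;
- $S$ outnumbers the other free nodes by at least $0.4\rho N$.

The $\gamma$-trapped states form an open set.

**Lemma 4.** *There is an absolute $c_0>0$ such that, if $K_2\le c_0$ and $W\le c_0\gamma^2$, the following hold for every control.*

*(i) A $\gamma$-trapped state remains so, with the same $S$ and $\rho$, and satisfies $|Y|\ge\rho/3$.*

*(ii) If $|Y(t_0)|\ge\gamma$, the state becomes $\gamma$-trapped in finite time, and $|Y(t)|\ge\gamma/6$ for all $t\ge t_0$.*

*Proof.* (i) Suppose that $S$ lies in a closed arc of length $\sqrt\rho/5$. Choose any point of this arc and rotate it to $0$. Put $X=\operatorname{Re}Y$ and $\Sigma=N^{-1}\sum_{j>M,\,j\notin S}(1+\cos\theta_j)$. Then

$$X\ge0.4\rho-\rho/50+\Sigma\ge\rho/3+\Sigma,\qquad\|\sin\|^2\le\rho/25+2\Sigma\le2X.$$

It follows that $|\operatorname{Im}Y|\le\sqrt{2X}$ and $|\operatorname{Im}Y_2|\le2\sqrt{2X}$. Therefore

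$$-v'(0)=X+K_2\operatorname{Re}(Y_2\bar Y)+2K_2\operatorname{Re}Y^2\ge(1-9K_2)X\ge\rho/6.$$

So $v'\le-\rho/6$ on the whole arc. If the width of $S$ reached $\sqrt\rho/5$ for a first time, the distance between its extreme nodes would have derivative at most $4W-\rho^{3/2}/30$. This is negative because $W\le4c_0\rho^2$, which is a contradiction.

(ii) While $\|v\|>3W$, Eq. (18) gives $\dot V\ge3W^2$. Since $V$ is bounded, there is a first $t_1\ge t_0$ with $\|v\|\le3W$. On $[t_0,t_1]$ the function $V$ does not decrease, so $|Y|\ge\gamma/2$ there.

At time $t_1$, put $\rho=|Y|$ and rotate so that $Q>0$. Then $Q\ge\rho/2$ and $\operatorname{Re}Y\ge\rho/2$. Moreover,

$$\|\sin\|\le\frac{3W+K_2\rho^2}{Q}\le26c_0\rho.$$

Let $\eta=\sqrt\rho/10$. At most $Cc_0^2\rho N$ free nodes are at distance $\eta$ or more from both $0$ and $\pi$. Let $S$ consist of the free nodes with $|\theta_j|<\eta$. Its excess over the other free nodes, divided by $N$, is at least

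$$\operatorname{Re}Y-\eta^2/2-2Cc_0^2\rho\ge0.4\rho.$$

The state is thus $\gamma$-trapped, and (i) applies. ∎

### 2. Escape leads to permanent synchronization

**Lemma 5.** *If $c$ is small enough and $|a_*|\ge N^{-2/3}$, then $Z(t)\ne0$ for all $t\ge t_*$, and $R(t)\ge0.9$ for all $t\ge\lambda^{-1}\log N$.*

*Proof.* By (8) and Weyl's criterion, the points $\theta_j(0)+\omega_jt$ are asymptotically equidistributed, uniformly for $t\le\lambda^{-1}\log N$. Decrease $\delta_1$ to a smaller absolute constant. By (12) and (15), at time $t_*$ any arc of length $\ell$ then contains at most $(\ell+0.01)N$ free nodes.

Also $|Y(t_*)|\ge\gamma:=\delta_1/12$. For small $c$, Lemma 4 gives $|Y|\ge\gamma/6$ from then on. In particular $Z\ne0$.

We now choose a small $\eta$, then a large $L$, then a small $c$, all absolute. By (18), $0\le V\le1$ and $\dot V\ge\frac12\|v\|^2-2W^2$. So some $t\in[t_*,t_*+L]$ has $\|v\|^2\le2/L+4W^2$. With $\psi=\arg Y(t)$, we have

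$$\big|v(\theta)+|Y|\sin(\theta-\psi)\big|\le2K_2.$$

Hence all but $0.01N$ free nodes lie within $\eta$ of $\psi$ or of $\psi+\pi$.

Let $\Phi$ be the flow map from $t_*$ to $t$ of the scalar equation $\dot\theta=\operatorname{Im}(Y(s)e^{-\iota\theta})$. This is a Riccati equation for $e^{\iota\theta}$, so $\Phi$ is a Möbius map [17]. By Gronwall's inequality, each free phase $\theta_j(t)$ is within $Cce^L\le\eta$ of $\Phi(\theta_j(t_*))$.

Consider the arcs of half-width $2\eta$ about $\psi$ and $\psi+\pi$, with endpoints $y_1,y_2$ and $y_3,y_4$. The ratio

$$\frac{|y_1-y_2|\,|y_3-y_4|}{|y_1-y_3|\,|y_2-y_4|}\le16\eta^2$$

is Möbius invariant. So one of the two preimage arcs has chord at most $8\eta$. As the preimages are disjoint, one of them has length at most $4\pi\eta\le0.01$.

One of the two clusters therefore has at most $0.02N$ nodes, and the other has at least $0.96N$. Lemma 4(i), with $\rho=1$, keeps the latter in an arc of length $1/5$ forever. Thus

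$$R\ge0.96\cos(0.1)-0.04>0.9$$

after time $t_*+L$, and $t_*+L\le\lambda^{-1}\log N$. ∎

In particular, (16) implies the event in Theorem 2(b).

### 3. A trajectory that never synchronizes

Let $\mu>0$ and assume (17). For each constant $u$ in the disc $|u|\le1-\epsilon$, apply (5) until the time $t_0$ defined by $e^{-\lambda t_0}=\epsilon/2$. Afterwards set $h=0$. Both $Z(t,u)$ and $a_*(u)$ are continuous. By (6) and (17),

$$|a_*(u)-mu/\lambda|\le\big(1-2\epsilon+o(1)\big)m/\lambda.$$

On the boundary circle, $a_*$ therefore winds once around $0$, and $\epsilon m/(2\lambda)\le|a_*|\le2m/\lambda$.

Put $t_1=\frac1{4\lambda}\log N$. For boundary values of $u$, the quantity $x(t_1)$ is of order $N^{-1/4}$. By (15), $Z(t_1,\cdot)$ also winds once around $0$, and $Z\ne0$ for $t_1\le t\le t_*(u)$. By Lemma 5, $Z\ne0$ afterwards. The winding number on the boundary is thus $1$ for every $t\ge t_1$.

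Suppose that every $u$ in the disc gave $R\ge\delta$ at some time. At that time $|Y|\ge\delta/2$, so by Lemma 4 every trajectory becomes $(\delta/2)$-trapped. The sets of parameters that are trapped at time $t$ are open, increase with $t$, and cover the compact disc. One of them, with $t\ge t_1$, is therefore the whole disc.

At that time $|Z(t,u)|\ge\delta/12-m>0$ on the whole disc. This forces the winding number to be $0$, a contradiction. So some $u$ gives $R<\delta$ forever.

Letting $\epsilon\to0$, the events in (a) and (b) have limiting lower probabilities at least $p(\mu)$ and $1-p(\mu)$. They are disjoint, which proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

Constants now depend on $K_1$, $K_2$ and $W$. The statement is empty for $M<\sqrt N$, so assume $M\ge\sqrt N$. Put

$$\varphi_j=\theta_j(0),\qquad\varepsilon=N^{-8},\qquad\eta=c_1m,$$

where the small constant $c_1$ is chosen below. Let $\Omega_j$ be a point of $2\pi N^{-9}\mathbb Z$ nearest to $\omega_j$. The $\Omega_j$ are at mutual distance at least $N^{-3}/2$.

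**The good event.** We require $|Z(0)|,|Z_2(0)|\le\eta$ and

$$\sup_t\Big|\frac1N\sum_{j>M}\omega_j^ke^{\iota l(\Omega_jt+\varphi_j)}\Big|\le\eta\qquad(k=0,1;\ l=1,2). \tag{19}$$

We also require $|M^{-1}\sum_{i\le M}e^{\iota l\varphi_i}|\le\sigma_0$ for $1\le l\le4$, where $\sigma_0$ is a small absolute constant.

The sums in (19) have period $N^9$ and bounded derivatives. Hoeffding's inequality on a grid of mesh $1/N$ bounds the total failure probability by $CN^{10}e^{-cM^2/N}$.

**The prescribed fields.** Let $\kappa=K_1-2K_2/N$, so that $|\kappa|\ge c/N$ for large $N$. For $t\ge1$, prescribe

$$H(t)=\varepsilon\sum_{k>M}e^{\iota(\Omega_kt+\varphi_k)},\qquad Z=H/\kappa,\qquad Z_2=NZ^2/2.$$

Then $|Z|\le CN^{-6}$, $H_2=0$ and $H_1=H+O(N^{-17})$. On $[0,1]$, interpolate $(Z,Z_2)$ linearly from its initial value. We first solve the free equations in these fields, and then choose pinned phases that produce them.

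**The free nodes.** Put $\psi_j=\theta_j-\Omega_jt-\varphi_j$. On $[0,1]$ we have $|\psi_j|\le C_1\eta$, with $C_1$ independent of $c_1$. For $t\ge1$, define

$$S_j=\sum_{k>M,\,k\ne j}\frac{e^{\iota((\Omega_k-\Omega_j)t+\varphi_k-\varphi_j)}}{\iota(\Omega_k-\Omega_j)},\qquad\chi_j=\psi_j-\varepsilon\operatorname{Im}(S_je^{-\iota\psi_j}).$$

We have $|S_j|\le2N^4$, $\dot\psi_j=O(N^{-7})$ and

$$\dot\psi_j=-\varepsilon\sin\psi_j+\varepsilon\operatorname{Im}(\dot S_je^{-\iota\psi_j})+O(N^{-9}).$$

Consequently $|\chi_j-\psi_j|\le2N^{-4}$ and

$$\dot\chi_j=-\varepsilon\big(\sin\chi_j+O(1/N)\big).$$

Choose $c_1$ so that $2C_1\eta\le1$. Since $\eta\ge c_1N^{-1/2}$, the interval $|\chi_j|\le2C_1\eta$ is forward invariant. Hence $|\psi_j|\le3C_1\eta$ for all $t\ge0$, and node $j$ has mean frequency $\Omega_j$.

By (19), the quantities $Y$, $Y_2$ and their time derivatives are bounded by $C_2\eta$ for all time. The constant $C_2$ is independent of $c_1$.

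**The pinned nodes.** For $(q_1,q_2)\in\mathbb C^2$, set

$$\theta_i=\varphi_i+\operatorname{Im}\big(q_1e^{-\iota\varphi_i}+q_2e^{-2\iota\varphi_i}\big),\qquad\Psi(q_1,q_2)=\frac1M\sum_{i\le M}(z_i,z_i^2).$$

The derivative of $\Psi$ at $0$ differs by $O(\sigma_0)$ from the map $(q_1,q_2)\mapsto(q_1/2,q_2)$. Its second derivatives are bounded by an absolute constant. Thus $\Psi$ has a smooth inverse, with uniformly bounded derivative, on a ball of absolute radius about $\Psi(0)$.

The path $m^{-1}(Z-Y,\,Z_2-Y_2)$ starts at $\Psi(0)$ and has bounded speed. It stays in that ball if $c_1$ is small. Applying $\Psi^{-1}$ gives pinned phases with the correct initial values, bounded velocities, and exactly the prescribed $Z$ and $Z_2$. Equation (2) then defines a bounded control. ∎

## Appendix E: Proof of Theorem 4

Set $K_1=1$ and label the pinned nodes $1,\dots,M$. Insert the weight $w_j$ in the sums defining $Z$, $Z_2$, $Y$, $Y(t,t')$ and $a$. Put

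$$m=\frac1N\sum_{i\le M}w_i,\qquad J(t)=\int_0^t(R+N^{-1/2})\,ds.$$

The free equations are

$$\dot\theta_j=\omega_j+w_j\operatorname{Im}\big((Z+K_2Z_2\bar Z)\bar z_j+K_2Z^2\bar z_j^2\big)+e_j(\theta).$$

Here $e_j$ is the interaction term of (1) with $A$ and $B$ replaced by $\tilde A=A-w\otimes w$ and $\tilde B=B-w\otimes w\otimes w$.

An $n_1\times n_2$ matrix with independent, centered, uniformly bounded entries has norm $O(\sqrt{n_1}+\sqrt{n_2})$ with probability tending to one [18, Theorem 4.4.5]. Apply this separately to each ordering of the indices, and bound the entries with repeated indices in Frobenius norm. This gives $\|\tilde A\|=O(\sqrt N)$ and, viewing $\tilde B$ as an $N\times N^2$ matrix, $\|\tilde B\|=O(N)$.

Let $|\cdot|_2$ denote the root mean square over all nodes. By Cauchy–Schwarz, for all $\theta$ and $\theta'$,

$$|e(\theta)|_2\le CN^{-1/2},\qquad\frac1N\sum_j|z_je_j(\theta)-z_j'e_j(\theta')|\le CN^{-1/2}|z-z'|_2. \tag{20}$$

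Thus (12) holds in root mean square over the free nodes, which is all that the proof of Lemma 2 uses. Let $\theta^0(t)=\theta(0)+\omega t$. Since $M=O(\sqrt N)$, we have $|z-z^0|_2\le CJ+O(N^{-1/4})$.

The derivative $\partial_tY(t,t')$ contains one new term,

$$\frac\iota N\sum_{j>M}w_jz_je_j(\theta)e^{\iota\omega_j(t'-t)}.$$

The path $\theta^0$ is independent of the hypergraph. Evaluated on $\theta^0$, this term is a sum of independent centered contributions, $O(N^2)$ of size $O(N^{-2})$ and $O(N^3)$ of size $O(N^{-3})$, plus $O(1/N)$ from repeated indices. Hoeffding's inequality on a grid of mesh $N^{-2}$ bounds it by $O(N^{-1}\log N)$ for all $t,t'\le N$, with probability tending to one.

By (20), its value on the true path is at most $CJ\dot J+O(N^{-3/4})$. The analogues of (8) with weights $w_j$ and $w_j^2$ hold by the same proof. Lemma 2 therefore holds with kernel $\langle w^2\rangle\hat g$, and with an additional term $O(tN^{-3/4})$ in the bounds on $E$ and on $a-\tilde a$.

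In Lemma 3 this term is $o(N^{-2/3})$, and in the feedback argument it is $O(N^{-17/28})=o(m)$. Both arguments go through unchanged. Equation (6) holds with

$$\zeta_i=\exp\Big(2\pi\iota\,\frac{w_1+\dots+w_i}{Nm}\Big).$$

Finally, $\sqrt N\,a(0)$ converges to a rotation-invariant complex Gaussian with second moment

$$\langle w^2\rangle\int\frac{g(\omega)\,d\omega}{\lambda^2+\omega^2}=\frac2\lambda.$$

Undoing the rescaling of time gives the stated limit. ∎
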